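\documentclass[10pt,journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{A Short Proof of the Regret Bound \\ for Context-Aware Hierarchical Online Learning \\ in Mobile Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mobile crowdsourcing platform has to assign tasks to workers whose performance is unknown and depends on context.
For this problem, Klos, Tekin, van der Schaar and Klein designed the Hierarchical Context-aware Learning (HCL) algorithm and proved that its regret is sublinear.
Their proof treats three kinds of phases separately and controls the estimates of all workers simultaneously by a concentration inequality.
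In this paper, we prove their theorem without phases and without tail bounds.
We pair each wrongly selected worker with a wrongly omitted one, and we observe that the exploration schedule of HCL does not depend on the observed performances.
After that, the variance of a sample mean is the only probabilistic tool needed.
For the same algorithm and the same parameters, the resulting bound is term by term at most the original one, and it is linear rather than quadratic in the number of workers.
\end{abstract}

\section{Introduction}

\textit{Mobile crowdsourcing} (MCS) lets task owners hand out small tasks to mobile users, called \textit{workers}, through a \textit{mobile crowdsourcing platform} (MCSP).
How well a worker performs may depend on the task and on the worker's personal context, which should stay on the worker's device.
The \textit{Hierarchical Context-aware Learning} (HCL) algorithm of Klos, Tekin, van der Schaar and Klein~\cite{Klos2018} therefore places a \textit{local controller} (LC) on each device.
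The LC estimates the performance of its worker, and the MCSP selects workers from the messages of the LCs.

The main result of~\cite{Klos2018} is an explicit bound on the regret of HCL after $T$ tasks.
For $W$ workers, contexts of dimension at most $D_{\max}$ and H\"older exponent $\alpha$, it is of order
\begin{align*}
W^2\, T^{\frac{2\alpha+D_{\max}}{3\alpha+D_{\max}}}\log(T).
\end{align*}
Its proof divides the tasks into select-all-workers, exploration and exploitation phases.
Most of the work concerns the exploitation phases.
There, the proof introduces confidence radii and the event that all estimates lie within them, and it bounds the loss on this event and on its complement.
It then conditions on the set of exploitation phases, applies a union bound and Hoeffding's inequality, tunes the radii and sums the failure probabilities.

We show that these steps can be dropped.
Our proof rests on two observations.
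$(i)$~In every phase, HCL selects the first few entries of one ordered list of workers.
A single pairing argument therefore bounds the loss of any task by a sum over individual workers.
By linearity of expectation, the estimates never have to be accurate at the same time.
$(ii)$~The observed performances have no influence on who is explored when.
Hence, each estimate is an average over a fixed set of samples, and its mean error is at most its bias plus its standard deviation.

The proof is self-contained and yields the full theorem of~\cite{Klos2018}, including its constants, for every $T$.
It also saves a factor $W$, and it shows that the logarithm in the control function of HCL is unnecessary.

We discuss earlier work in Sec.~\ref{Sec_rel} and recall the model and the algorithm in Secs.~\ref{Sec_model} and~\ref{Sec_algo}.
The results are stated in Sec.~\ref{Sec_analysis}, followed by concluding remarks in Sec.~\ref{Sec_concl}.
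The complete proof of the theorem is Appendix~\ref{App_thm}.

\section{Related Work}\label{Sec_rel}

HCL belongs to a family of \textit{contextual multi-armed bandit} algorithms which partition the context space and use a control function to decide when to explore~\cite{Tekin2015,Mueller2017,Chen2018}.
Index-based algorithms with adaptive partitions reach smaller regret exponents in related models~\cite{Slivkins2014,Nika2020}.
However, they select actions by other rules and observe every selected action, so their guarantees do not bound the regret of HCL.

The closest work is the original proof in~\cite[Appendix~A]{Klos2018}, and we know of no simpler earlier proof of the theorem.
Table~\ref{Table_comp} compares it with ours.
We keep two of its elementary steps, namely, counting explorations per hypercube and bounding the bias by the diameter of a hypercube.
Ref.~\cite{Klos2018} already remarks that its count of exploration phases is loose, since one phase can serve several workers.
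While~\cite{Klos2018} charges the loss of a whole task to each exploration, we charge only the loss of one worker.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.1}
\caption{Comparison with the original proof.}
\label{Table_comp}
\centering
\begin{tabular}{|c|c|c|}
\hline
 & \cite{Klos2018} & This work\\
\hline
Split into Phases & Yes & No\\
\hline
Confidence Radii, Good Event & Yes & No\\
\hline
Union Bound & Yes & No\\
\hline
Probabilistic Tool & Hoeffding & Variance\\
\hline
Dependence on $W$ & Quadratic & Linear\\
\hline
\end{tabular}
\end{table}

Exploration that does not react to rewards is a known concept, discussed as \textit{non-adaptive exploration} in~\cite{Slivkins2019}.
The epoch-greedy algorithm~\cite{Langford2007} learns from exploration samples only, and its regret is bounded by the number of exploration steps plus the expected loss from exploitation.
In~\cite{Vakili2013}, deterministic exploration sequences are analyzed, also under moment assumptions.
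While~\cite{Vakili2013} uses moments to bound the probability of a wrong ranking in terms of gaps between arms, we bound the expected loss directly.

Our remaining tools are classical as well.
That a plug-in decision loses at most the absolute estimation error is a standard inequality in pattern recognition~\cite[Ch.~2]{Devroye1996}, and a summed form of this comparison occurs in~\cite[Lemma~3]{Klos2018}.
The bias--variance bound is the usual one for partitioning estimates~\cite[Ch.~4]{Gyorfi2002}.
What we add is the observation that HCL explores non-adaptively, although its workers compete for exploration slots, and that these tools then suffice for all of its phases at once.

\section{System Model}\label{Sec_model}

We use the model of~\cite{Klos2018}.

\subsection{Mobile Crowdsourcing Platform}
Let $\mathcal{W}$ be a set of $W$ workers.
Tasks $t=1,...,T$ arrive one after another.
Task $t$ has a context $c_t\in[0,1]^C$, and its budget pays for $m_t\in\{1,...,W\}$ workers.
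A non-empty set $\mathcal{W}_t\subseteq\mathcal{W}$ of $W_t$ workers is available for it.
Each $i\in\mathcal{W}_t$ has a personal context $x_{t,i}\in[0,1]^{X_i}$, and thus a \textit{joint context} $(x_{t,i},c_t)\in[0,1]^{D_i}$, where $D_i:=X_i+C$.
As in~\cite{Klos2018}, the \textit{arrival sequence} of all $c_t$, $m_t$, $\mathcal{W}_t$ and $x_{t,i}$ is arbitrary, but fixed.

\subsection{Context-Specific Worker Performance}
If worker $i\in\mathcal{W}_t$ is requested for task $t$, she/he delivers a random \textit{performance} $p_{t,i}\in[0,q_{\max}]$.
It equals the quality of the result, or $0$ if the task is declined.
Its mean is $\theta_{t,i}:=\theta_i(x_{t,i},c_t)$ for an unknown function $\theta_i$.
Performances are drawn afresh for each task, i.e., independently across tasks and independently of the random numbers used by the algorithm.\footnote{This is implicit in~\cite{Klos2018}, where it underlies the use of Hoeffding's inequality. Our proof needs less. It suffices that, given the random numbers, the deviations $p_{t,i}-\theta_{t,i}$ of each worker have mean zero and are uncorrelated across tasks. This includes martingale differences.}

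\subsection{Problem Formulation}
For task $t$, the MCSP selects a set $\mathcal{S}_t\subseteq\mathcal{W}_t$ of $\min\{m_t,W_t\}$ workers.
Let $\mathcal{S}_t^*\subseteq\mathcal{W}_t$ be a set of the same size with the largest sum of expected performances.
The \textit{regret} is
\begin{align}\label{Eq_regret}
R(T):=\sum_{t=1}^T \E\Biggl[\sum_{j\in\mathcal{S}_t^*}\theta_{t,j}-\sum_{i\in\mathcal{S}_t}\theta_{t,i}\Biggr].
\end{align}
We call the difference in brackets the \textit{loss} of task $t$.

\section{The Hierarchical Context-Aware Learning Algorithm}\label{Sec_algo}

LC~$i$ has a parameter $h_{T,i}\in\mathbb{N}$ and a deterministic, non-decreasing \textit{control function} $K_i(t)\geq 0$.
It divides $[0,1]^{D_i}$ into $(h_{T,i})^{D_i}$ hypercubes of side length $1/h_{T,i}$.
For each hypercube, it stores a counter of the performances recorded there, initially $0$, and their average.
Task $t$ is processed in three steps.
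\begin{enumerate}
\item \textit{Messages.}
For each $i\in\mathcal{W}_t$, LC~$i$ finds the hypercube containing $(x_{t,i},c_t)$, choosing at random if there are several.
If its counter exceeds $K_i(t)$, the LC reports the stored average as its \textit{estimate} $\hat{\theta}_{t,i}$.
Otherwise, it declares worker $i$ \textit{under-explored}.

\item \textit{Selection.}
The MCSP forms a \textit{list} of the available workers.
The under-explored workers come first, in random order.
The others follow in order of decreasing estimates, with ties broken arbitrarily.
The first $\min\{m_t,W_t\}$ entries form $\mathcal{S}_t$.

\item \textit{Update.}
A worker who is both under-explored and selected is said to be \textit{explored}.
The LC of each explored worker $i$ records $p_{t,i}$ in the current hypercube, raising its counter by one.
Nothing is recorded for any other worker.
\end{enumerate}

Steps 1 and 3 are Alg.~1 of~\cite{Klos2018}.
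Step 2 is Alg.~2 of~\cite{Klos2018} with its branches merged.
Indeed, if $W_t\leq m_t$, everybody is selected.
Otherwise, if at least $m_t$ workers are under-explored, $m_t$ of them are selected at random.
If fewer (possibly none) are, all of them are selected, and the remaining places go to the highest estimates.

\section{Theoretical Analysis}\label{Sec_analysis}

\subsection{Upper Bound on Regret}

We make the same smoothness assumption as~\cite{Klos2018}.

\begin{Assumption}[H\"older continuity]\label{Ass}
For some $L>0$ and $0<\alpha\leq 1$, every $i\in\mathcal{W}$ satisfies
\begin{align*}
|\theta_i(u)-\theta_i(v)|\leq L\|u-v\|^{\alpha}\quad\text{for all } u,v\in[0,1]^{D_i},
\end{align*}
with $\|\cdot\|$ the Euclidean norm.
\end{Assumption}

We abbreviate
\begin{align*}
\gamma_i:=\frac{1}{3\alpha+D_i},\qquad
\beta_i:=\frac{2\alpha+D_i}{3\alpha+D_i}=1-\alpha\gamma_i.
\end{align*}

\begin{Theorem}[Bound for $R(T)$]\label{Thm}
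Let Assumption~\ref{Ass} hold, and let HCL use $K_i(t)=t^{2\alpha\gamma_i}\log(t)$ and $h_{T,i}=\lceil T^{\gamma_i}\rceil$ for all $i\in\mathcal{W}$.
Then, for every $T\geq 1$ and every arrival sequence,
\begin{align}
R(T)&\leq q_{\max}\sum_{i\in\mathcal{W}}2^{D_i}\left(\log(T)T^{\beta_i}+T^{D_i\gamma_i}\right)\notag\\
&\quad+\sum_{i\in\mathcal{W}}\left(\frac{q_{\max}}{\beta_i}+LD_i^{\frac{\alpha}{2}}\right)T^{\beta_i}.\label{Eq_new}
\end{align}
\end{Theorem}

Appendix~\ref{App_thm} contains the proof.
Under the same hypotheses, \cite[Theorem~1]{Klos2018} states that
\begin{align}
R(T)&\leq q_{\max}W\sum_{i\in\mathcal{W}}2^{D_i}\left(\log(T)T^{\beta_i}+T^{D_i\gamma_i}\right)\notag\\
&\quad+2\sum_{i\in\mathcal{W}}\left(\frac{q_{\max}}{\beta_i}+LD_i^{\frac{\alpha}{2}}\right)T^{\beta_i}\notag\\
&\quad+q_{\max}W^2\frac{\pi^2}{3}.\label{Eq_old}
\end{align}
Since $W\geq 1$, \eqref{Eq_new} implies \eqref{Eq_old} term by term.
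Moreover, $\beta_i$ increases with $D_i$.
With $D_{\max}:=\max_{i\in\mathcal{W}}D_i$, the leading order of \eqref{Eq_new} is therefore
\begin{align*}
O\left(q_{\max}W\,T^{\frac{2\alpha+D_{\max}}{3\alpha+D_{\max}}}\log(T)\right),
\end{align*}
whereas that of \eqref{Eq_old} has $W^2$ in place of $W$.

\subsection{Worker Quality Assessment Requirements}

Recording a performance may require a costly quality assessment, so a small control function is desirable.
In~\cite{Klos2018}, the factor $\log(t)$ in $K_i(t)$ serves to make the failure probabilities summable.
No such probabilities occur in our proof, and the factor can be omitted.

\begin{Corollary}[Bounds without logarithm]\label{Cor}
If the control function in Theorem~\ref{Thm} is changed to $K_i(t)=t^{2\alpha\gamma_i}$, then \eqref{Eq_new} holds with $\log(T)$ replaced by $1$.
In addition, the quality of worker $i$ is then assessed at most $2^{D_i}(T^{\beta_i}+T^{D_i\gamma_i})$ times.
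\end{Corollary}

This is shown in Appendix~\ref{App_cor}.

\section{Conclusion}\label{Sec_concl}

We derived the regret bound of HCL from a pairing of workers, a count of explorations and the variance of a sample mean.
The argument covers the full theorem of~\cite{Klos2018} and reduces its dependence on the number of workers from quadratic to linear.
It uses that the arrival sequence is fixed and that HCL records performances only when it explores, both of which are part of that theorem's setting.
Algorithms which also learn while exploiting, such as the one in~\cite{Mueller2017}, have sample sets that depend on past rewards, and they would need an additional argument.

\appendices

\section{Proof of Theorem~\ref{Thm}}\label{App_thm}

We first distribute the regret over the workers.
Let $M_i$ be the number of tasks for which worker $i$ is explored.
Let $\varepsilon_{t,i}:=|\hat{\theta}_{t,i}-\theta_{t,i}|$ if LC~$i$ reports an estimate for task $t$, and $\varepsilon_{t,i}:=0$ otherwise.

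Fix a task $t$.
Since $|\mathcal{S}_t|=|\mathcal{S}_t^*|$, we can pair the workers $i\in\mathcal{S}_t\setminus\mathcal{S}_t^*$ one-to-one with the workers $j\in\mathcal{S}_t^*\setminus\mathcal{S}_t$.
The loss of the task is the sum of $\theta_{t,j}-\theta_{t,i}$ over these pairs.
If $i$ is explored, we bound this difference by $q_{\max}$.
If not, then $i$ has an estimate.
Since $j$ comes after $i$ in the list, $j$ has an estimate too, and $\hat{\theta}_{t,j}\leq\hat{\theta}_{t,i}$.
Hence,
\begin{align*}
\theta_{t,j}-\theta_{t,i}\leq(\theta_{t,j}-\hat{\theta}_{t,j})+(\hat{\theta}_{t,i}-\theta_{t,i})\leq\varepsilon_{t,j}+\varepsilon_{t,i}.
\end{align*}
No worker belongs to two pairs of the same task.
Summing over pairs and tasks thus gives
\begin{align}\label{Eq_split}
R(T)\leq\sum_{i\in\mathcal{W}}\Biggl(q_{\max}\E[M_i]+\sum_{t=1}^T\E[\varepsilon_{t,i}]\Biggr).
\end{align}
The next two lemmas hold for any $h_{T,i}$ and any control function.

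\begin{Lemma}[Bound for $M_i$]\label{Lem_count}
$M_i\leq(h_{T,i})^{D_i}(K_i(T)+1)$.
\end{Lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{Lem_count}]
$M_i$ is the sum of the final values of the $(h_{T,i})^{D_i}$ counters of LC~$i$.
A counter grows in steps of one, and only while it is at most $K_i(t)\leq K_i(T)$.
\end{IEEEproof}

\begin{Lemma}[Bound for {$\E[\varepsilon_{t,i}]$}]\label{Lem_error}
Under Assumption~\ref{Ass}, if $K_i(t)>0$, then
\begin{align*}
\E[\varepsilon_{t,i}]\leq LD_i^{\frac{\alpha}{2}}h_{T,i}^{-\alpha}+\frac{q_{\max}}{2\sqrt{K_i(t)}}.
\end{align*}
\end{Lemma}

\begin{IEEEproof}[Proof of Lemma~\ref{Lem_error}]
It suffices to prove the bound with all random numbers of HCL held fixed, which leaves the distribution of the performances unchanged.
The counters before a task then determine who is under-explored.
Since these workers head the list whatever the estimates are, the counters also determine who is explored, and hence the counters after the task.
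By induction, all counters and all explorations are deterministic.

Consequently, either LC~$i$ surely reports no estimate for task $t$, so that $\varepsilon_{t,i}=0$, or it surely reports
\begin{align*}
\hat{\theta}_{t,i}=\frac{1}{n}\sum_{s\in I}p_{s,i}
\end{align*}
for a fixed set $I$ of $n>K_i(t)$ tasks.
The joint contexts of worker $i$ for these tasks and for task $t$ lie in one hypercube, whose diameter is $\sqrt{D_i}/h_{T,i}$.
By Assumption~\ref{Ass},
\begin{align*}
|\E[\hat{\theta}_{t,i}]-\theta_{t,i}|\leq LD_i^{\frac{\alpha}{2}}h_{T,i}^{-\alpha}.
\end{align*}
The $n$ samples are independent, and each lies within $q_{\max}/2$ of the constant $q_{\max}/2$, so $\Var[\hat{\theta}_{t,i}]\leq q_{\max}^2/(4n)$.
The claim follows, because the triangle and Cauchy--Schwarz inequalities give
$\E[\varepsilon_{t,i}]\leq|\E[\hat{\theta}_{t,i}]-\theta_{t,i}|+\Var[\hat{\theta}_{t,i}]^{1/2}$.
\end{IEEEproof}

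It remains to insert the parameters.

\begin{IEEEproof}[Proof of Theorem~\ref{Thm}]
We have $T^{\gamma_i}\leq h_{T,i}\leq 2T^{\gamma_i}$ and $(2\alpha+D_i)\gamma_i=\beta_i$.
Hence, Lemma~\ref{Lem_count} gives
\begin{align}\label{Eq_count}
M_i\leq 2^{D_i}\left(\log(T)T^{\beta_i}+T^{D_i\gamma_i}\right).
\end{align}
For $t=1$, all counters are $0$, so $\varepsilon_{1,i}=0$.
For $t\geq 2$, we have $4\log(t)\geq 1$, and thus $2\sqrt{K_i(t)}\geq t^{\alpha\gamma_i}$.
Hence, Lemma~\ref{Lem_error} gives
\begin{align}
\sum_{t=1}^T\E[\varepsilon_{t,i}]
&\leq LD_i^{\frac{\alpha}{2}}T^{1-\alpha\gamma_i}+q_{\max}\int_0^T s^{-\alpha\gamma_i}\,ds\notag\\
&=\left(LD_i^{\frac{\alpha}{2}}+\frac{q_{\max}}{\beta_i}\right)T^{\beta_i}.\label{Eq_error}
\end{align}
Inserting \eqref{Eq_count} and \eqref{Eq_error} into \eqref{Eq_split} yields \eqref{Eq_new}.
\end{IEEEproof}

\section{Proof of Corollary~\ref{Cor}}\label{App_cor}

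\begin{IEEEproof}[Proof of Corollary~\ref{Cor}]
For $K_i(t)=t^{2\alpha\gamma_i}$, Lemma~\ref{Lem_count} gives \eqref{Eq_count} with $1$ in place of $\log(T)$.
This also bounds the number of quality assessments, since only explored workers are assessed.
We still have $\varepsilon_{1,i}=0$ and $2\sqrt{K_i(t)}\geq t^{\alpha\gamma_i}$, so \eqref{Eq_error} remains valid.
The regret bound now follows from \eqref{Eq_split}.
\end{IEEEproof}

\end{document}
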